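\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\title{The degree of exchange graphs for constant-size swaps\\ in a $k$-polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be disjoint independent sets of a $k$-polymatroid.
A bipartite graph on $A$ and $B$ {\em certifies} $T \subseteq B$ if replacing
the neighbors of $T$ in $A$ by $T$ gives an independent set.
C\u alinescu and Calinescu analyze the two-for-one swap heuristic with a graph
that has degree at most $k$ on $A$ and certifies every $T$ with at most one
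neighbor. They leave open whether such a graph exists for larger swaps.

We show that it need not exist, and we find the degree that is needed.
For fixed $k \geq 1$ and $t \geq 2$, and $|A|,|B| \leq n$, the worst-case degree
on $A$ needed to certify every $T$ with at most $t$ elements is
$n^{1-k/(kt-1)}$, within a factor $O(\log^2 n)$ in each direction.
For pairs in a $2$-polymatroid this is $n^{1/3}$.
These polynomial lower bounds use general polymatroids; binary matroids can
need degree $\Omega(\log n)$ for pairs.
To certify every $T$ with at most $j$ neighbors, for even $j \geq 2$ and large
$A$, the worst-case degree is exactly $k(j/2+1)$, and binary polymatroids attain it.
\end{abstract}

\noindent\textbf{Keywords:} Matroid; Basis Exchange; Local Optimization; Lower Bound.

\noindent\textbf{MSC:} 05B35; 05D40; 68W25; 90C27.

\section{Introduction}
\label{sec:intro}

A {\em $k$-polymatroid} on a finite set $N$ is a monotone submodular function
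$f:2^N \rightarrow \mathbb{Z}_{\geq 0}$ that vanishes on $\emptyset$ and is at most
$k$ on single elements. A set $S$ is {\em independent} if its elements have
positive values and these values add up to $f(S)$. Matroids are the case $k=1$.
The problem of finding a largest independent set is known as Matroid $k$-Parity,
and it contains $k$-Set Packing and $k$-Matroid Intersection.

An independent set is a {\em $j$-local optimum} if no larger independent set is
obtained by removing at most $j$ of its elements and inserting others.
For $k$-Set Packing, Hurkens and Schrijver \cite{HS89} found the exact
approximation ratio of $j$-local optima. For $k \geq 3$ it reaches $(2/k)-\eps$
with $j=O(\log(1/\eps))$. Lee, Sviridenko, and Vondr\'ak \cite{LSV13} obtained
$(2/k)-\eps$ for all $k$-polymatroids, $k \geq 3$, with $j$ polynomial in $1/\eps$.

The analysis of \cite{HS89} takes place in a bipartite graph. Let $A$ be the
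current solution and let $B$ be another independent set. Common elements can be
contracted, so we take $A$ and $B$ disjoint. For a bipartite graph $G$ with parts
$A$ and $B$, let $\Gamma(T)$ be the set of neighbors of $T \subseteq B$.
We say that $G$ {\em certifies} $T$ if $(A \setminus \Gamma(T)) \cup T$ is
independent. The {\em load} of $G$ is the largest degree of a vertex of $A$.
A swap can be measured by the elements that enter or by those that leave,
so we call $G$
\begin{itemize}
\item a {\em $t$-in graph} if it certifies every $T$ with $|T| \leq t$, and
\item a {\em $j$-out graph} if it certifies every $T$ with $|\Gamma(T)| \leq j$.
\end{itemize}
Suppose that $A$ is a $j$-local optimum and $G$ is a $(j+1)$-in graph or a $j$-out
graph. Then $|\Gamma(T)| \geq |T|$ whenever $|T| \leq j+1$. If the load is at most
$k$, this is exactly the hypothesis of \cite{HS89}.

Feldman, Naor, Schwartz, and Ward \cite{FNSW11} give a graph of load at most $k$
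that certifies every set, when the underlying matroid is strongly base orderable.
C\u alinescu and Calinescu \cite{CC} construct a $1$-out graph of load at most $k$
in every $k$-polymatroid, and deduce the ratio $2/(k+1)$ for $1$-local optima.
They hope that this proof leads to the ratio $(2/k)-\eps$ with smaller swaps than
in \cite{LSV13}. The obstacle they report is the construction of the graph for
larger swaps, both in general and in linear matroids.

In this paper we show that the construction does not extend, and we measure
by how much it fails. For fixed $k \geq 1$ and $t \geq 2$, and $|A|,|B| \leq n$,
the worst-case load of a best $t$-in graph is between
$\Omega(n^{\alpha}/\log^2 n)$ and $O(n^{\alpha}\log^2 n)$, where
\[
\alpha = 1-\frac{k}{kt-1}
\]
(Theorem \ref{t_in}). Up to logarithmic factors, pairs thus need load $n^{1/3}$
in $2$-polymatroids, and triples need load $\sqrt{n}$ in matroids.
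The exponent is zero only for pairs in a matroid, and there a binary matroid can
need load $\Omega(\log n)$. In all these examples $A$ is itself optimum.

For $j$-out graphs with $j \geq 2$ and $A$ large, the worst-case load is between
$k(\lfloor j/2 \rfloor+1)$ and $k(\lceil j/2 \rceil+1)$, and the lower bound holds
in binary polymatroids (Theorem \ref{t_out}). In particular the load rises from
$k$ for two-for-one swaps to exactly $2k$ for three-for-two swaps.
For all $k,j \geq 2$, load $k$ remains impossible in binary polymatroids
even if $A$ is promised to be a $j$-local optimum.

The closest earlier results concern two bases of a matroid. It is classical that
$M(K_4)$ is not strongly base orderable, which rules out load one for $t=2$.
Bonin and Savitsky \cite{BS16} study bijections between bases that exchange all
sets up to a given size. B\'erczi and Schwarcz \cite{BS24} propose to replace the
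bijection by a path or a $2$-regular graph. Their property (R+) would give a
$t$-in graph of load two for every $t$; by Theorem \ref{t_in} it fails already
at $t=2$.

Our polynomial lower bound adapts the truncated rank functions that Balcan and
Harvey \cite{BH18} build from expanders. The upper bound starts from the
sampling argument of Katz and Trevisan \cite{KT00} for locally decodable codes.
For $k=1$ our exponent $(t-2)/(t-1)$ is the one that Dvir, Gopi, Gu, and
Wigderson \cite{DGGW20} found for locally correctable spanoids. The main new
step handles elements of rank $k>1$, which become spanned one unit of rank at a
time. It uses a decomposition into rounds similar to the height tables of
Milans \cite{M17}.

Our results are about the graph and give no new bound on the ratio of the
heuristic. For $k=2$, Hamada and Iwata \cite{HI26} showed by other means that
swaps of size $O(1/\eps)$ give ratio $1-\eps$ in linear matroids, and Hajiaghayi
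and Mittal \cite{HM26} proved the exact ratio $(j+1)/(j+2)$ in all matroids.
The latter paper also shows that the best ratio achievable in randomized
polynomial time for large $k$ is $(4+o(1))/k$, unless $NP \subseteq BPP$.

\section{Preliminaries}

The integers $k$, $t$, and $j$ are fixed, and hidden constants may depend on them.
We write $\log$ for the logarithm in base two, $[n]$ for $\{1,\ldots,n\}$,
and $X+b$ for $X \cup \{b\}$. Subsets of independent sets are independent, so a
certified set stays certified when edges are added to the graph.

For every polymatroid $f$ on $N$ there are a matroid $M$ with rank function $r$
and pairwise disjoint independent sets $M_h$, $h \in N$, such that
$f(X)=r(\ol{X})$, where $\ol{X}=\bigcup_{h \in X} M_h$
\cite[Section 44.6b]{Schrijver03}. We call the sets $M_h$ {\em blocks}.
In a $k$-polymatroid they have size at most $k$. A set $X$ of elements of positive
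value is independent if and only if $\ol{X}$ is independent in $M$.
We write $M/W$ for the contraction of $W$ in $M$.
The polymatroid is {\em linear} over a field if its elements are subspaces
and $f(X)$ is the dimension of their sum. It is {\em binary} if the field is $\F_2$.

\begin{theorem}[Theorem 3.3 of \cite{GM75}]
\label{t_gm}
Let $X$ and $Y$ be bases of a matroid. For every partition $X_1,\ldots,X_m$ of $X$,
some partition $Y_1,\ldots,Y_m$ of $Y$ makes all the sets
$(X \setminus X_i) \cup Y_i$ bases.
\end{theorem}

The next lemma is the construction of \cite{CC} in our terminology.
We recall its proof.

\begin{lemma}[\cite{CC}]
\label{l_cc}
Any two disjoint independent sets $A,B$ of a $k$-polymatroid have a $1$-out graph
of load at most $k$.
\end{lemma}

\begin{proof}
We may assume $A \neq \emptyset$. Restrict $M$ to $\ol{A} \cup \ol{B}$, and extend
$\ol{A}$ to a basis by a set $W \subseteq \ol{B}$. In $M/W$, the set $\ol{A}$ is a
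basis and $\ol{B} \setminus W$ is contained in a basis $Y$. Theorem \ref{t_gm}
partitions $Y$ into sets $Y_h$, $h \in A$, such that each
$(\ol{A} \setminus M_h) \cup Y_h$ is a basis of $M/W$. Thus $|Y_h| \geq |M_h|$,
and summing over $h$ shows that equality holds. Join $h$ to $b \in B$ when $M_b$
meets $Y_h$. The load is at most $k$. If $\Gamma(T)=\emptyset$ then
$\ol{T} \subseteq W$, and if $\Gamma(T)=\{h\}$ then $\ol{T} \subseteq W \cup Y_h$.
In both cases $T$ is certified.
\end{proof}

We use the Chernoff bound in the following form. If $X$ is a sum of independent
$0/1$ variables and $z \geq 6\,\mathbb{E}X$, then $\Pr[X \geq z] \leq 2^{-z}$.

\section{The analysis of $t$-in graphs}

\begin{theorem}
\label{t_in}
Fix $k \geq 1$ and $t \geq 2$, and let $\alpha=1-k/(kt-1)$.
\begin{enumerate}[(a)]
\item For $n \geq 2$, any two disjoint independent sets $A,B$ of size at most $n$
in a $k$-polymatroid have a $t$-in graph of load $O(n^{\alpha}\log^2 n)$.
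\item Let $(k,t) \neq (1,2)$. For all large $n$, some $k$-polymatroid has disjoint
maximum independent sets $A,B$ of size $n$ for which every $t$-in graph has
$\Omega(n^{1+\alpha}/\log^2 n)$ edges, and hence load $\Omega(n^{\alpha}/\log^2 n)$.
\item For $0<\eps<1/2$ and all large $n$, some binary matroid has disjoint bases
$A,B$ of size $n$ for which every $2$-in graph has load more than
$(1/2-\eps)\log n$.
\end{enumerate}
\end{theorem}

Throughout this section let $\beta=t-1-1/k$. Then $\alpha=\beta/(\beta+1)$, that is,
\begin{equation}
\label{e_ab}
(1-\alpha)\beta=\alpha .
\end{equation}
Both $\alpha$ and $\beta$ are positive unless $(k,t)=(1,2)$, when both are zero.

We first set up the counting problem behind part (a). Let $a_1,\ldots,a_s$ be an
ordering of an independent set of a matroid $M$, and let $F_i=\{a_1,\ldots,a_i\}$.
Let $M_b$, $b \in B$, be subsets of $M$ of size at most $k$. For $X \subseteq B$,
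$b \in B$, and $0 \leq i \leq s$, define
\begin{align*}
P(X) &= \{\, i \in [s] : a_i \mbox{ is spanned by } \ol{X} \cup F_{i-1} \,\},\\
\rho_i(b,X) &= r(M_b \cup \ol{X} \cup F_i)-r(\ol{X} \cup F_i).
\end{align*}
The set $P(X)$ grows with $X$, and $P(\emptyset)=\emptyset$. The number
$\rho_i(b,X)$ lies between $0$ and $k$, and by submodularity it is non-increasing
in $X$. Say that $b$ {\em drops at $i$ over $X$} if $i \in P(X+b) \setminus P(X)$.
The difference $r(\ol{X} \cup F_i)-r(\ol{X} \cup F_{i-1})$ is $0$ for $i \in P(X)$
and $1$ otherwise. Therefore $\rho_{i-1}(b,X)-\rho_i(b,X)$ is $1$ if $b$ drops at
$i$ over $X$, and $0$ otherwise. So $b$ drops at most $k$ times over any fixed set,
and it follows that $|P(X)| \leq k|X|$.

\begin{lemma}
\label{l_count}
Let $n \geq 1$ and $|B| \leq n$. For each $i \in [s]$, let $\cT_i$ be a family of
pairwise disjoint sets $T \subseteq B$ with $|T| \leq t$ and $i \in P(T)$. Then
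$\sum_i |\cT_i| \leq C n^{1+\alpha}\log(2n)$, where $C \geq 1$ depends only on
$k$ and $t$.
\end{lemma}

\begin{proof}
Call a pair $(i,T)$ with $T \in \cT_i$ an {\em item} of index $i$, and say that it
contains the elements of $T$. Every item contains some element, and the items that
contain a given element have distinct indices. There are at most
$n|P(B)| \leq kn^2$ items, so we may assume that $n$ is large.
We will remove the items in rounds, and bound the number of rounds by a
quantity that at least halves from each round to the next.

Let $D=\lceil 24k^2n^{\alpha} \rceil$. Let $p=n^{\alpha-1}$ if $\alpha>0$, and
$p=n^{-2}$ if $\alpha=0$. Let $Z$ contain each element of $B$ independently with
probability $p$. For large $n$,
\begin{equation}
\label{e_par}
n^{-2} \leq p \leq \frac{1}{2k}, \qquad Dp^{\beta} \geq 4k^2, \qquad
\Pr\left[k|Z|>\frac{D}{4}\right] \leq \frac{p}{4}.
\end{equation}
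Indeed, if $\alpha>0$, then $p^{\beta}=n^{-\alpha}$ by (\ref{e_ab}), and the last
probability is at most $2^{-6n^{\alpha}}$ by the Chernoff bound. If $\alpha=0$,
then $k=1$, $\beta=0$, $D=24$, and the last probability is at most $(np)^7=n^{-7}$.
For a fixed $U \subseteq B$, the set $Z \cup U$ is distributed as $Z$ conditioned
on $U \subseteq Z$. Hence every family $\mathcal{E}$ of subsets of $B$ satisfies
\begin{equation}
\label{e_cond}
\Pr[Z \cup U \in \mathcal{E}] \leq p^{-|U|}\Pr[Z \in \mathcal{E}].
\end{equation}

The rounds do not depend on $Z$. In round $\ell=1,2,\ldots$ we go through $B$ in
any order. Among the remaining items that contain it, each element removes the
$kD$ of largest index, or all of them if there are fewer. Let $B_\ell$ be the set
of elements that remove exactly $kD$ items in round $\ell$. An item removed in
round $\ell \geq 2$ was available during all of round $\ell-1$. This gives:
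\begin{itemize}
\item[$(*)$] If $(i,T)$ is removed in round $\ell \geq 2$ and $c \in T$, then
$c \in B_{\ell-1}$, and all the items removed by $c$ in round $\ell-1$ have index
larger than $i$.
\end{itemize}

Fix $\ell$ and $b \in B_\ell$. Sort the items removed by $b$ in round $\ell$ by
increasing index, and cut the list into $k$ consecutive groups of $D$ items.
Let $i_g$ be the smallest index in group $g$, and let $E_g=E_g(b,\ell)$ be the event
\[
\rho_{i_g-1}(b,Z) \leq k-g \qquad (g=1,\ldots,k).
\]
Let $E_{k+1}$ be the empty event. For $g \leq k$, the event $E_g$ is preserved when
$Z$ grows. It holds when $b \in Z$, so $\Pr[E_g] \geq p$. Define
\[
\sigma(b,\ell)=\sum_{(i,T)} \ \sum_{c \in T \setminus \{b\}}
\Pr[c \mbox{ drops at } i \mbox{ over } Z],
\]
where the first sum is over the items removed by $b$ in round $\ell$. We claim that
\begin{equation}
\label{e_key}
\Pr[E_1(b,\ell)] \leq \frac{\sigma(b,\ell)}{2k}.
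\end{equation}

To prove this, fix $g \leq k$. For an item $(i,T)$ of group $g$, let
$U=T \setminus \{b\}$ and split $E_g$ into the three cases below. We bound the
probability of each case, summed over the $D$ items of the group.

{\em Case 1: $E_g$ holds and $i \in P(Z)$.} For a given $Z$ this happens for at most
$k|Z|$ items. By (\ref{e_par}) the sum is at most
$(D/4)\Pr[E_g]+Dp/4 \leq (D/2)\Pr[E_g]$.

{\em Case 2: $E_g$ holds and $i \in P(Z \cup U) \setminus P(Z)$.} Write
$U=\{c_1,\ldots,c_u\}$, where $u \leq t-1$. Some $c_v$ drops at $i$ over
$Z \cup \{c_1,\ldots,c_{v-1}\}$. By (\ref{e_cond}), for a given $v$ this has
probability at most $p^{2-t}\Pr[c_v \mbox{ drops at } i \mbox{ over } Z]$.
The sum is at most $p^{2-t}\sigma(b,\ell)$.

{\em Case 3: $E_g$ holds and $i \notin P(Z \cup U)$.} As $i \in P(U+b)$, the element
$b$ drops at $i$ over $Z \cup U$. Also, $E_g$ holds with $Z \cup U$ in place of $Z$.
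By (\ref{e_cond}) the case has probability at most
\[
p^{1-t}\Pr[E_g \mbox{ holds and } b \mbox{ drops at } i \mbox{ over } Z].
\]
Since $i \geq i_g$, the event in brackets gives $\rho_i(b,Z) \leq k-g-1$.
This is impossible for $g=k$, and for $g<k$ it implies $E_{g+1}$ because $i<i_{g+1}$.
As $b$ drops at most $k$ times over $Z$, the sum is at most $kp^{1-t}\Pr[E_{g+1}]$.

The three sums add up to $D\Pr[E_g]$. With $\lambda=2kp^{1-t}/D$ we obtain
\[
\Pr[E_g] \leq \frac{\lambda p}{k}\,\sigma(b,\ell)+\lambda\Pr[E_{g+1}].
\]
Iterating this for $g=1,\ldots,k$ gives
\[
\Pr[E_1] \leq \frac{p}{k}(\lambda+\cdots+\lambda^k)\,\sigma(b,\ell)
\leq \max\{p,\ p\lambda^k\}\,\sigma(b,\ell).
\]
Now $p\lambda^k=\left(2k/(Dp^{\beta})\right)^k$, so by (\ref{e_par}) both $p$ and
$p\lambda^k$ are at most $1/(2k)$. This proves (\ref{e_key}).

Let $w_\ell=\sum_{b \in B_\ell}\Pr[E_1(b,\ell)]$. Suppose that $(i,T)$ is removed in
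round $\ell \geq 2$ and $c \in T$ drops at $i$ over $Z$. Then
$\rho_i(c,Z) \leq k-1$, so $E_1(c,\ell-1)$ holds by $(*)$. Each pair $(c,i)$ comes
from at most one item, each item is removed once, and $c$ drops at most $k$ times
over $Z$. Hence $\sum_{b \in B_\ell}\sigma(b,\ell) \leq kw_{\ell-1}$, and
(\ref{e_key}) gives $w_\ell \leq w_{\ell-1}/2$.

We have $w_1 \leq n$, and $w_\ell \geq p \geq n^{-2}$ whenever $B_\ell \neq \emptyset$.
So $B_\ell$ is empty for some $\ell \leq 2+3\log n$, and no item remains after that
round. Each round removes at most $kDn$ items, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_in}(a)]
Take any ordering $h_1,h_2,\ldots$ of $A$. List $\ol{A}$ as $a_1,a_2,\ldots$, with
the block $M_{h_1}$ first, then $M_{h_2}$, and so on. For each $i$, let $\cT_i$ be a
maximal family of pairwise disjoint sets $T \subseteq B$ with $|T| \leq t$ and
$i \in P(T)$. Whenever $a_i \in M_h$, join $h$ to all the elements of all the sets
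in $\cT_i$.

The result is a $t$-in graph. Indeed, let $|T| \leq t$. If $i \in P(T)$, then by
maximality $T$ meets a set of $\cT_i$, so $a_i$ lies in the block of a neighbor
of $T$. Thus no $a_i$ in the blocks of $A \setminus \Gamma(T)$ is spanned by
$\ol{T} \cup F_{i-1}$. Adding these $a_i$ to $\ol{T}$ in increasing order preserves
independence.

Let $\Lambda=Ctk(kn)^{\alpha}\log(2kn)$. We claim that, for every $u$,
\begin{equation}
\label{e_prefix}
\deg(h_1)+\cdots+\deg(h_u) \leq \Lambda u .
\end{equation}
The blocks of $h_1,\ldots,h_u$ form a set $F_s$ with $s \leq ku$. Extend $F_s$ to a
basis of $F_s \cup \ol{B}$ by a set $W \subseteq \ol{B}$. Since $\ol{B}$ is
independent, $|\ol{B} \setminus W| \leq s$. Pass to $M/W$, replace each $M_b$ by
$M_b \setminus W$, and delete from $B$ and from all the sets $T$ the elements whose
blocks become empty. At most $s$ elements of $B$ remain, and $F_s$ is still
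independent. For $i \leq s$, each $T \in \cT_i$ still satisfies $i \in P(T)$, and in
particular it is still nonempty. Lemma \ref{l_count}, with $s$ in place of $n$,
gives $\sum_{i \leq s}|\cT_i| \leq Cs^{1+\alpha}\log(2s)$. Each set accounts for at
most $t$ edges, and (\ref{e_prefix}) follows.

It remains to balance the degrees. Given a probability vector $y$ on $A$, order $A$
by non-increasing $y_h$. Summation by parts turns (\ref{e_prefix}) into
$\sum_h y_h\deg(h) \leq \Lambda$. By the minimax theorem there is a distribution on
$t$-in graphs under which every $h \in A$ has expected degree at most $\Lambda$.
Let $x_{hb}$ be the probability of the edge $hb$ under this distribution.

Call a circuit $K \subseteq \ol{A} \cup \ol{B}$ of $M$ {\em relevant} if it meets at
most $t$ blocks of $B$. Let $R_K \subseteq A$ and $T_K \subseteq B$ be the sets of
elements whose blocks meet $K$. A graph is a $t$-in graph if and only if it has an
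edge in $R_K \times T_K$ for every relevant $K$. Indeed, without such an edge $T_K$
is not certified. Conversely, if $|T| \leq t$ and $T$ is not certified, then the
blocks of $(A \setminus \Gamma(T)) \cup T$ contain a relevant circuit without such
an edge. In particular, $x$ sums to at least $1$ on every $R_K \times T_K$.

There are only $n^{O(1)}$ relevant circuits. Each is a fundamental circuit for some
basis of $\ol{A} \cup \ol{T}$ with $|T| \leq t$, and such a basis omits at most $kt$
elements of $\ol{A} \cup \ol{T}$. Let $\gamma$ be a large constant times $\log n$,
and choose each edge $hb$ independently with probability $\min\{1,\gamma x_{hb}\}$.
A given $R_K \times T_K$ gets no edge with probability at most $e^{-\gamma}$.
A given $h \in A$ gets degree at least $6\gamma\Lambda$ with probability at most
$2^{-6\gamma}$. By the union bound, some outcome is a $t$-in graph of load less than
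$6\gamma\Lambda=O(n^{\alpha}\log^2 n)$.
\end{proof}

{\bf Tightness.}
For part (b) we choose many random sets, each with $t$ elements in $B$, so that no
pair of $A \times B$ lies in many of them. We then make all of them dependent.

\begin{proof}[Proof of Theorem \ref{t_in}(b)]
Since $\beta>0$, we can fix $0<\delta<1/4$ with $2e^4(4\delta)^{\beta} \leq 1/4$.
For large $n$, let
\[
L=\lfloor n^{1+\alpha} \rfloor, \qquad m=\lfloor \delta n^{\alpha} \rfloor, \qquad
\eta=\frac{1}{\ln n}, \qquad q=\frac{8k\ln^2 n}{m}.
\]
We have $q<1$ because $\alpha>0$. Let $A$ and $B$ be disjoint sets of size $n$.
For $i \in [L]$, let $T_i$ be a uniformly random $t$-subset of $B$, and let $R_i$
contain each element of $A$ with probability $q$. All choices are independent.
For $J \subseteq [L]$, let $T(J)=\bigcup_{i \in J}T_i$ and
$R(J)=\bigcup_{i \in J}R_i$. We show that the following hold together with positive
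probability.
\begin{enumerate}[(i)]
\item $k|T(J)| \geq (1+\eta)|J|$ whenever $|J| \leq 2m$.
\item $|R(J)| \geq |J|$ whenever $|J| \leq m$.
\item $k|A \setminus R(J)| \leq \eta m$ whenever $|J| \geq m$.
\item Every pair of $A \times B$ lies in $R_i \times T_i$ for at most $6tqn^{\alpha}$
indices $i$.
\end{enumerate}

For (i), fix $1 \leq s \leq 2m$ and let $x=(1+\eta)s/(kn)$, so that
$x \leq 4\delta n^{\alpha-1}<1$. If (i) fails for a set $J$ of size $s$, then
$x \geq 1/n$ and $T(J)$ lies in a set of $\lfloor xn \rfloor$ elements. This has
probability at most
\[
\binom{n}{\lfloor xn \rfloor}\binom{L}{s}x^{ts}
\leq \left[\left(\frac{e}{x}\right)^{(1+\eta)/k}\frac{eL}{s}\,x^t\right]^s
\leq \left[2e^4n^{\alpha}x^{\beta}\right]^s
\leq \left[2e^4(4\delta)^{\beta}\right]^s \leq 4^{-s}.
\]
The second inequality uses $x^{-\eta} \leq n^{\eta}=e$ and $L/s \leq 2n^{\alpha}/x$,
and the third uses (\ref{e_ab}). So (i) fails with probability at most $1/3$.

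If (ii) fails for a set $J$ of size $s \leq m \leq n/2$, then $R(J)$ lies in a set of
$s$ elements. This has probability at most
$L^sn^s(1-q)^{s(n-s)} \leq (n^3e^{-qn/2})^s$. The sum over $s \geq 1$ is $o(1)$,
since $qn \geq 8\ln^2 n$.

If (iii) fails, then for some $J$ of size $m$ the set $R(J)$ misses some
$\lceil \eta m/k \rceil \leq m$ elements of $A$. This has probability at most
$L^mn^me^{-q\eta m^2/k} \leq n^{3m}n^{-8m}=o(1)$.

In (iv), the number of indices for a given pair is binomial with mean
$Lqt/n \leq tqn^{\alpha}$, and $tqn^{\alpha} \geq \ln^2 n$. By the Chernoff bound and
a union bound over the $n^2$ pairs, (iv) fails with probability $o(1)$.

Fix an outcome that satisfies (i)--(iv). For $X \subseteq N=A \cup B$ and
$J \subseteq [L]$, define
\[
\varphi(X,J)=k\,|X \cup R(J) \cup T(J)|-|J|, \qquad
f(X)=\min\Big\{kn,\ \min_{|J| \leq m}\varphi(X,J)\Big\}.
\]
The function $f$ is integer-valued and monotone. Taking $J=\emptyset$ gives
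$f(X) \leq k|X|$, and (i) gives $f \geq 0$.

We check submodularity for two sets $X,X'$. If $f(X)=kn$, then
$f(X) \geq f(X \cup X')$ and $f(X') \geq f(X \cap X')$, which suffices.
The case $f(X')=kn$ is symmetric. Otherwise $f(X)=\varphi(X,J)$ and
$f(X')=\varphi(X',J')$ for some $J,J'$ of size at most $m$. Since
$R(J \cap J') \subseteq R(J) \cap R(J')$, and likewise for $T$, we have
\[
\varphi(X,J)+\varphi(X',J') \geq
\varphi(X \cup X',J \cup J')+\varphi(X \cap X',J \cap J').
\]
The last term is at least $f(X \cap X')$. Let $K=J \cup J'$. If $|K| \leq m$, then
$\varphi(X \cup X',K) \geq f(X \cup X')$ by definition. If $m<|K| \leq 2m$, then
(iii) and (i) give
\[
\varphi(X \cup X',K) \geq k|R(K)|+k|T(K)|-|K| \geq kn-\eta m+\eta|K|
\geq kn \geq f(X \cup X').
\]
So $f$ is a $k$-polymatroid.

For $|J| \leq m$, (i) gives $\varphi(A,J)=kn+k|T(J)|-|J| \geq kn$, and (ii) gives
$\varphi(B,J) \geq kn$ in the same way. Hence $f(A)=f(B)=kn$. By subadditivity every
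element has value $k$, and $A$ and $B$ are independent. They are maximum because
$f \leq kn$.

Taking $J=\{i\}$ shows that $f(R_i \cup T_i) \leq k|R_i \cup T_i|-1$, so
$R_i \cup T_i$ is dependent. A graph that certifies $T_i$ must therefore have an edge
in $R_i \times T_i$. By (iv), every $t$-in graph has at least
$L/(6tqn^{\alpha})=\Omega(n^{1+\alpha}/\log^2 n)$ edges.
\end{proof}

Our binary examples, here and in the next section, come from one lemma.
Its condition on pairs of columns is the non-clashing condition of
Kirkpatrick, Simon, and Zilles \cite{KSZ19}.

\begin{lemma}
\label{l_matrix}
For all integers $n \geq 2$ and $d \geq 1$ there is a nonsingular $n \times n$ matrix
$Q$ over $\F_2$ with the following property. Let $J$ be a set of columns, and assign
to each $l \in J$ a set $I_l$ of at most $d$ rows, using each row at most $\Delta$
times. If every two distinct columns $l,l' \in J$ differ in some row of
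$I_l \cup I_{l'}$, then
\[
|J| \leq 10(d\Delta+1)(d+1)4^d\ln n .
\]
\end{lemma}

\begin{proof}
Let $u=\lceil 8(d+1)4^d\ln n \rceil+1 \leq 10(d+1)4^d\ln n$. Each $I_l$ meets at most
$d\Delta$ of the other sets. So if the bound fails, we can greedily pick $u$ columns
of $J$ whose sets are pairwise disjoint. It suffices to find a nonsingular $Q$ in
which, for every choice of $u$ columns and pairwise disjoint sets $I_l$ of size at
most $d$, some two chosen columns $l,l'$ agree on $I_l \cup I_{l'}$.

Take $Q$ uniformly at random among all $n \times n$ matrices. Fix one of the at most
$(n(n+1)^d)^u \leq n^{2(d+1)u}$ choices, and condition on the entries $Q_{il}$ with
$l$ chosen and $i \in I_l$. Whether $l$ and $l'$ agree on $I_l \cup I_{l'}$ now depends
on the entries in $I_l \times \{l'\}$ and $I_{l'} \times \{l\}$. These are at most $2d$
unconditioned entries, and different pairs use different entries. So no pair agrees
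with probability at most $\exp(-4^{-d}u(u-1)/2) \leq n^{-4(d+1)u}$. The union bound
over all choices is less than $1/4$, while $Q$ is nonsingular with probability
$\prod_{i=1}^{n}(1-2^{-i})>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_in}(c)]
Take $Q$ from Lemma \ref{l_matrix} with $d=\lfloor (1/2-\eps)\log n \rfloor$.
Let $A$ consist of the unit vectors of $\F_2^n$, one for each row, and let $B$ consist
of the columns of $Q$, all regarded as distinct elements. Suppose that a $2$-in graph
has load at most $d$. It has at most $dn$ edges, so the set $J$ of columns of degree
at most $d$ has size at least $n/(d+1)$. Let $I_l$ be the set of rows adjacent to $l$.
If two columns $l,l'$ agree on $I_l \cup I_{l'}$, then their sum is spanned by
$A \setminus \Gamma(\{l,l'\})$, and the pair is not certified. So Lemma \ref{l_matrix}
applies with $\Delta=d$ and gives $n/(d+1)=O(n^{1-2\eps}\log^4 n)$.
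This is false for large $n$.
\end{proof}

{\bf Note.} For $t=2$ and any fixed $k$, load $O(\log^2 n)$ suffices in polymatroids
that are linear over a fixed finite field $\F$. In that case $M$ and its contractions
can be taken to consist of vectors over $\F$. If $i \in P(T)$, then $a_i$ is spanned
by $F_{i-1}$ and one vector from the span of each $M_b$, $b \in T$. Replace every
$b$ by at most $|\F|^k$ blocks of size one, one for each vector in the span of $M_b$.
The families $\cT_i$ become families of pairwise disjoint sets of at most two new
blocks. So the case $(k,t)=(1,2)$ of Lemma \ref{l_count} applies, and the proof of
part (a) goes through with $\alpha=0$. The polynomial bound of part (b) for pairs
therefore cannot hold over a fixed finite field.

\section{The analysis of $j$-out graphs}

\begin{theorem}
\label{t_out}
Fix $k \geq 1$ and $j \geq 2$.
\begin{enumerate}[(a)]
\item Any two disjoint independent sets $A,B$ of a $k$-polymatroid, with $|A|$ large
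enough in terms of $k$ and $j$, have a $j$-out graph of load at most
$k(\lceil j/2 \rceil+1)$.
\item There are binary $k$-polymatroids with arbitrarily large disjoint independent
sets $A,B$ for which every $j$-out graph has load at least $k(\lfloor j/2 \rfloor+1)$.
\item For $k \geq 2$, there are binary $k$-polymatroids with an arbitrarily large
$j$-local optimum $A$ and a disjoint maximum independent set $B$ for which every
$j$-out graph has load more than $(k/2)(\lfloor j/2 \rfloor+1)$, and hence more than $k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t_out}(a)]
Let $d=\lceil j/2 \rceil+1$, so that $2d-1>j$. Identify $A$ with $\mathbb{Z}_m$,
where $m=|A| \geq 2^{kd+1}$. Split the numbers $2^1,\ldots,2^{kd}$ into $k$ groups of
size $d$, and translate each group so that it contains $0$. Call the resulting sets
$S_1,\ldots,S_k$. The differences $2^u-2^v$, for distinct $u,v \in [kd]$, are nonzero
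and pairwise distinct modulo $m$. Hence $h+S_i$ and $h'+S_{i'}$ share at most one
element whenever $(h,i) \neq (h',i')$.

Let $G_0$ be the graph of Lemma \ref{l_cc}. Label the edges at each $h \in A$ with
distinct numbers from $[k]$. For each edge $hb$ with label $i$, join $b$ to all of
$h+S_i$. The new graph $G$ contains $G_0$. Its load is at most $kd$, since each vertex
of $A$ lies in $h+S_i$ for exactly $kd$ pairs $(h,i)$. If $T \subseteq B$ is incident
with two edges of $G_0$, then it has at least $2d-1>j$ neighbors in $G$. Any other $T$
has at most one neighbor in $G_0$, so it is certified by $G_0$ and hence by $G$.
\end{proof}

{\bf Tightness.}
The graph just constructed only pads the graph of \cite{CC}: every set with at most
$j$ neighbors had at most one neighbor before. For even $j$, the next lemma shows that
no other construction has smaller load in the worst case.

\begin{lemma}
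\label{l_blow}
Let $j \geq 2$, and let $H$ be a bipartite graph with nonempty parts $A_0,B_0$ and all
degrees between $1$ and $k$. For all large $n$ there is a binary $k$-polymatroid on
$A \cup B$, where $A=A_0 \times [n]$ and $B=B_0 \times [n]$, such that:
\begin{enumerate}[(i)]
\item each element $(v,i)$ has value $\deg_H(v)$, and both $A$ and $B$ are independent
and have the same value as $A \cup B$;
\item every $j$-out graph has load at least $(\lfloor j/2 \rfloor+1)|B_0|/|A_0|$;
\item if every set of at most $j+1$ vertices of $B_0$ can be matched into $A_0$ in $H$,
then $A$ is a $j$-local optimum.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ from Lemma \ref{l_matrix} with $d=\lfloor j/2 \rfloor$. For each edge $xy$ of
$H$, with $x \in A_0$ and $y \in B_0$, take a copy $V_{xy}$ of $\F_2^n$, and work in
the direct sum of these spaces. Let $(x,i) \in A$ be spanned by the $i$th unit vectors
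of the spaces of the edges at $x$. Let $(y,l) \in B$ be spanned by the copies of
column $l$ of $Q$ in the spaces of the edges at $y$. Since $Q$ is nonsingular,
(i) holds.

Suppose that a $j$-out graph has load $\Delta$ with $\Delta|A_0| \leq (d+1)|B_0|-1$.
Fix $y \in B_0$ and a neighbor $x$ of $y$ in $H$. Let $J$ be the set of those $l$ for
which $(y,l)$ has degree at most $d$. Let $I_l$ be the set of those $i$ for which
$(x,i)$ is adjacent to $(y,l)$. For distinct $l,l' \in J$, the pair
$T=\{(y,l),(y,l')\}$ has at most $2d \leq j$ neighbors, so it is certified.
Then columns $l$ and $l'$ differ on $I_l \cup I_{l'}$, since otherwise their sum in
$V_{xy}$ would be spanned by $A \setminus \Gamma(T)$. Lemma \ref{l_matrix} gives
$|J|=O(\log n)$, with a constant that depends only on $H$ and $j$.
This holds for every $y$, so counting edges gives
\[
\Delta|A_0|\,n \geq (d+1)|B_0|\,(n-O(\log n)).
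\]
For large $n$ this contradicts the assumption on $\Delta$, and (ii) follows.

For (iii), let $(A \setminus S) \cup T$ be independent, where $S \subseteq A$,
$T \subseteq B$, and $|T| \leq j+1$. Let $s_x$ and $t_y$ be the numbers of elements of
$S$ and $T$ with first coordinate $x$ and $y$, respectively. Counting vectors in
$V_{xy}$ gives $(n-s_x)+t_y \leq n$, so $t_y \leq s_x$ for every edge $xy$. Match the
vertices $y$ with $t_y>0$ into $A_0$ and add these inequalities along the matching.
We obtain $|T| \leq |S|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_out}(b) and (c)]
For (b), apply Lemma \ref{l_blow} to the star with $|A_0|=1$ and $|B_0|=k$.

For (c), take a $k$-regular graph of girth more than $j+2$ \cite{ES63}, and let $A_0$
be its vertex set. Let $B_0$ be its edge set, with one edge $\{u,v\}$ replaced by the
two sets $\{u\}$ and $\{v\}$. Let $H$ be the incidence graph of $A_0$ and $B_0$.
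Then $|B_0|=k|A_0|/2+1$, so Lemma \ref{l_blow}(ii) gives the bound on the load.

Consider at most $j+1$ members of $B_0$. By the girth condition, those of size two
form a forest in which no component contains both $u$ and $v$. Root each component,
at $u$ or $v$ if it contains one of them. Match each edge to its end farther from the
root, and match $\{u\}$ and $\{v\}$, if present, to $u$ and $v$.
By Lemma \ref{l_blow}(iii), $A$ is a $j$-local optimum.

Finally, exactly $2n$ elements have value one, and all others have value at least two.
So every independent set has size at most $(f(A \cup B)+2n)/2=(k|A_0|/2+1)n=|B|$.
\end{proof}

\paragraph{Method Limitations}
We do not know whether the polymatroids of Theorem \ref{t_in}(b) can be chosen linear
over some large field. For linear polymatroids and fixed $t$, our lower bound is only
$\Omega(\log n)$. Theorem \ref{t_in} leaves a polylogarithmic gap, and
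Theorem \ref{t_out} leaves an additive gap of $k$ when $j$ is odd.
The lower bounds apply to graphs that certify all the small swaps they display,
improving or not, as the graphs of \cite{CC,FNSW11} do. They do not exclude a proof of
the ratios of \cite{HS89} for all polymatroids that avoids such a graph.

\end{document}
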